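# STOCHASTIC APPROXIMATIONS IN THE PRESENCE OF AN ELLIPTIC TREND

Claude

*Autonomous unpublished manuscript*

**1. Summary.** In the dynamic Kiefer–Wolfowitz procedure of Dupač [1], the current estimate is multiplied by a matrix describing the motion of the maximum and is then corrected by a difference quotient. Convergence is proved there for matrices which asymptotically do not increase the Euclidean norm. This admits a maximum moving on a circle but not on an ellipse, so it depends on the units chosen for the coordinates. We ask for which other matrices the unchanged procedure converges. Throughout, the regression functions are strongly concave with Lipschitz gradient, the gains satisfy (1), and the trend matrices approach a constant one as in (4).

All such matrices are found when the shape of the regression function may change from step to step, and when it is a fixed quadratic. For an arbitrary fixed shape the answer is arithmetical. In the plane, an aperiodic motion is followed along every ellipse. A motion of period $m\ge3$ is followed for all shapes if and only if the ratio of the axes is at most $\cot(\pi/2m)$. For several ellipses in orthogonal planes, with no eigenvalue $-1$, we find exactly which frequencies are good for all eccentricities, and which eccentricities are good for all distinct frequencies. The remaining resonant cases are decided only in part.

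The earlier papers [1]–[4] give sufficient conditions for convergence. The regret bound of Hall and Willett [5] for the same kind of scheme also assumes a non-expanding trend. The closest results known to us belong to stability theory and are discussed in Remark 6.

**2. The case of a variable or a quadratic shape.** Let $E$ be the unit matrix and $e_1,\dots,e_p$ the coordinate vectors of $\mathbb R^p$. The letter $C$ stands for various constants. Fix positive sequences such that

$$c_n\to0,\qquad \sum a_n=\infty,\qquad \sum a_n^2/c_n^2<\infty,\qquad a_{n+1}/a_n\to1. \tag{1}$$

Write the regression function at time $n$, with its maximum at $\Theta_n$, as

$$M_n(x)=M_n(\Theta_n)-\tfrac12F_n(x-\Theta_n), \tag{2}$$

and call $F_n$ its *shape*. We assume that $F_n$ is differentiable and that, for some $0<\kappa\le L$ independent of $n$,

$$(\nabla F_n(z)-\nabla F_n(z'),z-z')\ge\kappa\|z-z'\|^2,\qquad \|\nabla F_n(z)-\nabla F_n(z')\|\le L\|z-z'\|. \tag{3}$$

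The trend is nonrandom and has the form

$$\Theta_{n+1}=Q_n\Theta_n+\omega_n,\qquad \|\omega_n\|=o(a_n),\qquad \|Q_n-Q\|=o(a_n), \tag{4}$$

with known real matrices $Q_n$. The procedure of [1] starts from $x_1$, which we take square integrable, and sets

$$x_n^*=Q_nx_n,\qquad x_{n+1}=x_n^*+a_n\,(y_{2n}^*-y_{2n-1}^*)/c_n. \tag{5}$$

Given $\mathfrak F_n=\sigma(x_1,\dots,x_n)$, the $i$-th coordinates of $y_{2n}^*$ and $y_{2n-1}^*$ have means $M_{n+1}(x_n^*\pm c_ne_i)$ and variances bounded by a constant.

Call $Q$ *admissible for variable shapes* if $x_n-\Theta_n\to0$ with probability one under all these assumptions. Call it *admissible for fixed shapes* if this holds whenever $F_n=F$ does not depend on $n$, and *for quadratic shapes* if it holds whenever $F_n=F$ is a quadratic form.

We say that $Q$ has the *normal form* if, in some orthonormal basis,

$$Q=S\oplus U\oplus Q^{(1)}\oplus\dots\oplus Q^{(k)}, \tag{6}$$

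where $S$ has spectral radius less than 1, $U$ is diagonal with entries $\pm1$, and

$$Q^{(j)}=D_jR_{\theta_j}D_j^{-1},\qquad D_j=\operatorname{diag}\big((1+\mu_j)^{-1/2},(1-\mu_j)^{-1/2}\big). \tag{7}$$

Here $R_\theta$ is the rotation by $\theta$, $0<\theta_j<\pi$ and $0\le\mu_j<1$. Any summand may be absent. By the singular value decomposition, every real $2\times2$ matrix with eigenvalues $\lambda_j=e^{\mathrm i\theta_j}$ and $\bar\lambda_j$ has the form (7) in a suitable orthonormal basis. Its orbits lie on ellipses with axis ratio $\sqrt{(1+\mu_j)/(1-\mu_j)}$.

**Theorem 1.** *(a) $Q$ is admissible for variable shapes if and only if it has the normal form with all $\mu_j=0$.*

*(b) $Q$ is admissible for quadratic shapes if and only if it has the normal form and $\theta_i\ne\theta_j$ whenever $i\ne j$ and $\mu_j>0$.*

Remark 1. Under (4), the norm condition of [1] means $\|Q\|\le1$. By (a), for variable shapes it can be relaxed only on the decaying part $S$. Wherever we prove admissibility, the convergence also holds in mean square.

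We first prepare some formulas used in both sections. Put $z_n=x_n-\Theta_n$. The central difference quotient of $F_{n+1}$ differs from $\nabla F_{n+1}$ by at most $Cc_n$. Hence

$$z_{n+1}=Qz_n-a_n\nabla F_{n+1}(Qz_n)+\rho_n+\varepsilon_n, \tag{8}$$

where $\rho_n$ is $\mathfrak F_n$-measurable, $\|\rho_n\|\le o(a_n)(1+\|z_n\|)$, $\mathsf E(\varepsilon_n\mid\mathfrak F_n)=0$ and $\mathsf E(\|\varepsilon_n\|^2\mid\mathfrak F_n)\le Ca_n^2/c_n^2$. All $o$-terms are nonrandom.

Fix an integer $r$. By induction on $i\le r$, the conditional $L^2$-norm of $z_{n+i}-Q^iz_n$ given $\mathfrak F_n$ is $o(1)(1+\|z_n\|)$. Iterate (8) and use (1) and (3). Apart from $\sum_iQ^{r-i}\varepsilon_{n+i-1}$, the remainder has conditional $L^2$-norm $o(a_n)(1+\|z_n\|)$. Separating its conditional mean, we get

$$z_{n+r}=Q^rz_n-a_n\sum_{i=1}^rQ^{r-i}\nabla F_{n+i}(Q^iz_n)+\rho_n'+\varepsilon_n', \tag{9}$$

where $\rho_n'$ is $\mathfrak F_n$-measurable and

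$$\|\rho_n'\|\le o(a_n)(1+\|z_n\|),\quad \mathsf E(\varepsilon_n'\mid\mathfrak F_n)=0,\quad \mathsf E(\|\varepsilon_n'\|^2\mid\mathfrak F_n)\le b_n(1+\|z_n\|^2), \tag{10}$$

with constants $b_n\ge a_n^2$, $\sum b_n<\infty$.

Let $Q$ have the normal form. Put $D=E\oplus E\oplus D_1\oplus\dots\oplus D_k$, $z=Dv$, $f_n(v)=F_n(Dv)$ and $A=D^{-2}$. The $f_n$ satisfy (3) with new constants, still denoted $\kappa,L$. In the new coordinates $\nabla F_n$ becomes $A\nabla f_n$, and $Q$ becomes $S\oplus R$ with $R$ orthogonal.

Let $X$ be the space on which $R$ acts. Write its points as $(v_0,v_1,\dots,v_k)$, with $v_0$ belonging to $U$ and $v_1,\dots,v_k\in\mathbb C$. Then

$$(Rv)_j=\lambda_jv_j,\qquad (Av)_j=v_j+\mu_j\bar v_j\quad(j\ge1),\qquad (Av)_0=v_0. \tag{11}$$

On $X$, the symbol $\nabla f$ means the gradient of the restriction of $f$ to $X$.

**Lemma 1.** *Let $W$ be a positive definite symmetric matrix on $X$ commuting with $R$. Suppose that for some $\kappa_1>0$ and all large $r$,*

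$$\frac1r\sum_{i=1}^r\big(A\nabla f_{n+i}(R^iu),WR^iu\big)\ge\kappa_1\|u\|^2\qquad(u\in X,\ n\ge1). \tag{12}$$

*Then $z_n\to0$ with probability one and in mean square.*

Proof: Choose $r$ so that (12) holds and $\|S^r\|\le\frac12$. Write $v=(v',u)$ with $u\in X$, and put $|v|^2=\|v'\|^2+(u,Wu)$. Let $T_n(v)$ be the first two terms on the right of (9), in the new coordinates. Its components are

$$S^rv'+O(a_n\|v\|),\qquad R^ru-a_n\sum_iR^{r-i}A\nabla f_{n+i}(R^iu)+O(a_n\|v'\|).$$

Therefore

$$|T_n(v)|^2\le\tfrac14\|v'\|^2+(u,Wu)-2r\kappa_1a_n\|u\|^2+Ca_n\|v'\|\|v\|+Ca_n^2\|v\|^2.$$

The fourth term is at most $\frac14\|v'\|^2+C^2a_n^2\|v\|^2$. Writing $v^{(n)}=D^{-1}z_n$, we obtain, for some $\kappa_2>0$ and large $n$,

$$|\mathsf E(v^{(n+r)}\mid\mathfrak F_n)|\le(1-\kappa_2a_n)|v^{(n)}|+o(a_n).$$

Fix $\delta>0$ and let $V_n=((|v^{(n)}|-\delta)^+)^2$. The squared distance from a ball has a 2-Lipschitz gradient, and $o(a_n)\le\kappa_2a_n\delta$ for large $n$. By (10),

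$$\mathsf E(V_{n+r}\mid\mathfrak F_n)\le(1+Cb_n)V_n+Cb_n-\kappa_2a_nV_n.$$

We use the Robbins–Siegmund theorem [11]: if nonnegative adapted $V_n,B_n$ satisfy $\mathsf E(V_{n+1}\mid\mathfrak F_n)\le(1+b_n)V_n+b_n-B_n$ with summable constants $b_n\ge0$, then $V_n$ converges and $\sum B_n<\infty$ with probability one. Apply it along each residue class modulo $r$. By (1), $\sum a_n=\infty$ on each class, so $V_n\to0$. The same argument applied to $\mathsf EV_n$ gives $\mathsf EV_n\to0$. As $\delta$ is arbitrary, the lemma follows.

Let $\Gamma$ be the closure of the powers of $R$. It is a compact commutative group; let $d\gamma$ be its invariant probability measure. Since $\lambda_j^2\ne1$, we have $\int\gamma_j\,d\gamma=\int\gamma_j^2\,d\gamma=0$ for $j\ge1$. For a differentiable $f$ put

$$h_f(u)=\int\gamma^{-1}A\nabla f(\gamma u)\,d\gamma,\qquad h_f^{(r)}(u)=\frac1r\sum_{i=1}^rR^{-i}A\nabla f(R^iu). \tag{13}$$

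The powers of $R$ are equidistributed in $\Gamma$. If $f$ is a shape, the functions $\gamma\mapsto\gamma^{-1}A\nabla f(\gamma u)/\|u\|$ are uniformly bounded and equicontinuous. Hence $\|h_f^{(r)}(u)-h_f(u)\|/\|u\|\to0$ uniformly in $u\neq0$. For a fixed shape, (12) therefore follows from

$$(h_f(u),Wu)\ge2\kappa_1\|u\|^2\qquad(u\in X). \tag{14}$$

Proof of Theorem 1: *Sufficiency.* In (a) we have $A=E$, and (12) holds term by term with $W=E$.

In (b), let $H$ be the Hessian of $f$ on $X$, so that $(h_f(u),u)=\int(H\gamma u,A\gamma u)\,d\gamma$. Split $u$ into the components $u_j$ with $\mu_j>0$ and the rest $u'$. The corresponding parts of $R$ have disjoint spectra, so the mixed terms integrate to zero. The part $u'$ contributes at least $\kappa\|u'\|^2$. The component $u_j$ contributes $\frac12\operatorname{tr}(A_{jj}H_{jj})|u_j|^2\ge\kappa|u_j|^2$, because $\operatorname{tr}A_{jj}=2$. Thus (14) holds with $W=E$.

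*Necessity.* Take $Q_n=Q$, no observation errors, and $F_n(z)=\frac12(z,H_nz)$. Then $z_{n+1}=(E-a_nH_{n+1})(Qz_n-\omega_n)$. Suppose that a sequence $\zeta_n\not\to0$ satisfies

$$\zeta_{n+1}=(E-a_nH_{n+1})Q\zeta_n+o(a_n). \tag{15}$$

We can then choose $\omega_n=o(a_n)$ so that $z_n=\zeta_n$ for large $n$, and $Q$ is not admissible. Independent normal errors would not help, since $z_n$ would be normal with mean $\zeta_n$.

Let $Q$ be admissible for quadratic shapes, and let $Qv=\lambda v$, $v\ne0$, with $v$ real if $\lambda$ is real. If $|\lambda|>1$, take $H_n=E$ and $\zeta_n=\prod_{n_0\le i<n}(1-a_i)\operatorname{Re}(\lambda^nv)$. This sequence is unbounded, a contradiction.

Let $|\lambda|=1$. Let $P$ be the real span of $\operatorname{Re}v$ and $\operatorname{Im}v$, and $\Pi$ the orthogonal projection onto $P$. We claim that $Q^TP\subset P$.

Suppose that $\Pi(Q-\lambda E)$ maps $\mathbb C^p$ onto the complexification of $P$. Then $(Q-\lambda E)w=v+Bv$ for some $w$ and some real linear map $B:P\to P^\perp$. The matrix

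$$H=\begin{pmatrix}E&B^T\\B&E+BB^T\end{pmatrix}\quad\text{on }P\oplus P^\perp$$

is positive definite, and $Hv=(Q-\lambda E)w$. Hence $\zeta_n=\operatorname{Re}\big(\lambda^n(v+a_n\lambda w)\big)$ satisfies (15) with $H_n=H$, a contradiction.

So the map is not onto, and some $y\ne0$ in the complexification of $P$ satisfies $Q^Ty=\lambda y$. Its real and imaginary parts span $P$, which proves the claim. Thus $P$ and $P^\perp$ are both invariant under $Q$. Splitting off such subspaces one after another gives (6).

Now let $\theta_i=\theta_j$, $i\ne j$. For a rotation $O$ put $T=D_jOD_i^{-1}$, so that $Q^{(j)}T=TQ^{(i)}$. The graph of $T$ is one of the planes $P$ above and is therefore invariant under $Q^T$. This gives $T^TQ^{(j)}=Q^{(i)}T^T$. Hence $T^TT$ commutes with $Q^{(i)}$. As $Q^{(i)}$ has no real eigenvector, $T^TT$ is scalar.

For $O=E$ this says that the two axis ratios are equal. For $O=R_{\pi/2}$ it says that their product is 1. So $\mu_i=\mu_j=0$, and (b) is proved.

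To finish (a), let some block have $\mu>0$ and eigenvalue $\lambda$. In its complex coordinate put

$$w_n=\lambda^ne^{\mathrm i\pi/4},\qquad \sigma_n=K\operatorname{Im}w_n^2,$$

where $K=1/\mu$ if $\lambda^4=1$, and $K=2/\mu$ otherwise. Let $f_n$ be the quadratic form whose Hessian is $\left(\begin{smallmatrix}1&\sigma_n\\ \sigma_n&1+\sigma_n^2\end{smallmatrix}\right)$ in the basis $w_n,\mathrm iw_n$ of this plane, and $E$ on the other coordinates. These forms satisfy (3), and $\nabla f_n(w_n)=(1+\mathrm i\sigma_n)w_n$. By (11), $A\nabla f_n(w_n)=t_nw_n$, where

$$t_n=1-\tfrac12\mu K(1+\bar\lambda^{4n})+\mathrm i\sigma_n+\mu\bar w_n^2.$$

By the choice of $K$, the sums $t_1+\dots+t_n$ are bounded. The sequence

$$\big(1-a_n(t_1+\dots+t_n)\big)w_n \tag{16}$$

then satisfies (15), written in the new coordinates, and does not tend to zero. This proves (a).

Remark 2. Concavity is essential for the next section. Let $p=2$ and $\mu>0$, and take in polar coordinates
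$$f(\varrho e^{\mathrm it})=\psi(\varrho)-\tfrac12K\chi(\varrho)\cos2t.$$
Here $\chi$ is smooth, equals 1 near $\varrho=1$ and vanishes outside $[\frac12,2]$. The smooth function $\psi$ has $\psi'>\frac12K|\chi'|$ for $\varrho>0$, and $\psi'(\varrho)=\varrho$ near $0$, near $1$ and for large $\varrho$.

Then $(\nabla f(v),v)\ge\kappa\|v\|^2$ for some $\kappa>0$, and the second and third derivatives are bounded. So the conditions of [1, Theorem 2] on the regression function hold. But $\nabla f(w_n)=(1+\mathrm i\sigma_n)w_n$, and (16) solves the error-free recursion up to $o(a_n)$. The correction step has a uniformly Lipschitz inverse for large $n$, so the discrepancy can again be absorbed into $\omega_n$. Under the conditions of [1] alone, a fixed shape therefore admits no noncircular ellipse in the plane.

**3. The case of a fixed concave shape.** By Theorem 1(b) we may assume that $Q$ has the normal form. *In Theorems 2 and 3 we also assume that $-1$ is not an eigenvalue of $Q$.* Then $\Gamma$ is the closure of the points $(\lambda_1^n,\dots,\lambda_k^n)$ in $\mathbb C^k$.

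**Theorem 2.** *$Q$ is admissible for fixed shapes if*

$$\{\beta\in\mathbb C^k:\ |\beta_j|\le\mu_j,\ j=1,\dots,k\}\subset\operatorname{conv}\Gamma. \tag{17}$$

**Theorem 3.** *Let "admissible" refer to fixed shapes.*

*(a) Let $k=1$. If $\lambda_1$ is not a root of unity, $Q$ is admissible. If $\lambda_1$ has order $m$, then $Q$ is admissible if and only if $\mu_1\le\cos(\pi/m)$, that is, if and only if the axis ratio is at most $\cot(\pi/2m)$.*

*(b) Let $\mu_1,\dots,\mu_k$ be given. Then $Q$ is admissible for all distinct $\theta_1,\dots,\theta_k$ if and only if $\mu_1+\dots+\mu_k\le\frac12$.*

*(c) Let $\theta_1,\dots,\theta_k$ be given. Then $Q$ is admissible for all $\mu_1,\dots,\mu_k$ if and only if $\theta_1,\dots,\theta_k,2\pi$ are linearly independent over the rationals.*

*In each negative assertion the counterexample has $Q_n=Q$, $\omega_n=0$, an infinitely differentiable shape and independent $N(0,\sigma^2)$ errors with any $\sigma>0$. Convergence fails with positive probability from every starting point.*

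Remark 3. Theorems 1 and 3(a) list all matrices admissible for fixed shapes when $p\le2$. When $p=3$, they list all those without the eigenvalue $-1$. In higher dimensions we do not claim that (17) is necessary for every single matrix, and some resonant matrices remain undecided. Multiplying the correction in (5) by $D^2$ would replace $A$ by $E$ and remove the resonances; our subject is the procedure as it stands.

Remark 4. The matrix $\left(\begin{smallmatrix}0&-d\\1/d&0\end{smallmatrix}\right)$, $d>0$, has period 4. It satisfies the norm condition of [1] only for $d=1$, and it is admissible for quadratic shapes for every $d$. For fixed shapes it is admissible exactly when $\sqrt2-1\le d\le\sqrt2+1$.

The matrix $\left(\begin{smallmatrix}2\cos\theta&-1\\1&0\end{smallmatrix}\right)$, $0<\theta<\pi$, generates a sinusoid together with its delayed copy. It preserves the form $\xi^2-2\xi\eta\cos\theta+\eta^2$, so $\mu=|\cos\theta|$. By Theorem 3(a) it is admissible for fixed shapes for every $\theta$, although its norm exceeds 1 unless $\theta=\pi/2$.

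Remark 5. For given ellipses only finitely many resonances can do harm. Choose integers $m_j\ge2$ with $\mu_j\le\cos(\pi/m_j)$. Then (17) holds unless $\prod\lambda_j^{n_j}=1$ for some nonzero integer vector with $|n_j|<m_j$ for all $j$.

Remark 6. Summing the monotonicity inequality over a rearrangement of time is an idea from absolute stability theory; see [6]. The largest angle between $v$ and $Av$ is $\arcsin\mu$, so the threshold in Theorem 3(a) is the angle $\pi/2-\pi/m$. The same angle bounds the phase of Zames–Falb multipliers at a frequency of period $m$ [7]. It also underlies periodic counterexamples for scalar feedback systems [8]. Cycles on roots of unity were used for the heavy-ball method in [9], [10].

Those papers treat time-invariant deterministic recursions, in which a linear filter shifts the phase. Here the gains vanish and the obstacle is the anisotropy of $A$. The rearrangements we need are reversals of time rather than shifts.

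Proof of Remark 5: Fejér's polynomial [12]

$$K_m(t)=\frac2m\Big|\sum_{\nu=1}^{m-1}\sin(\pi\nu/m)\,e^{\mathrm i\nu t}\Big|^2$$

is nonnegative, and has degree $m-2$, mean 1 and first Fourier coefficient $\cos(\pi/m)$. Consider the function $\prod_jK_{m_j}(\arg s_j-\phi_j)$ of $s\in\Gamma$. This function, and its products with the $s_j$, contain only monomials with $|n_j|<m_j$. In the absence of the stated relations, their integrals over $\Gamma$ are the same as over the whole torus. The function is thus a probability density on $\Gamma$ with barycentre $(e^{\mathrm i\phi_j}\cos(\pi/m_j))_j$. As the $\phi_j$ vary, the convex hull of these points contains the left side of (17).

Proof of Theorem 2: Fix $u\in X$ and numbers $\phi_j$ with $|\phi_j|=1$ and $u_j=\phi_j\bar u_j$. Let $P$ now denote the projection that deletes the component $v_0$. For $\gamma,s\in\Gamma$ put $v=\gamma u$ and $v^s=s\gamma^{-1}u$. Then

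$$v_0^s=v_0,\qquad v_j^s=s_j\phi_j\bar v_j\quad(j\ge1).$$

The substitution $\gamma\mapsto s\gamma^{-1}$ preserves $d\gamma$ and interchanges $v$ and $v^s$. By (3),

$$\int(\nabla f(v),v-v^s)\,d\gamma=\frac12\int(\nabla f(v)-\nabla f(v^s),v-v^s)\,d\gamma\ge\frac\kappa2\int\|v-v^s\|^2d\gamma=\kappa\|Pu\|^2. \tag{18}$$

The last equality uses $\int\gamma_j^2\,d\gamma=0$.

By (17), the point $(-\mu_j\bar\phi_j)_j$ is a convex combination of points $s\in\Gamma$. By (11), the same combination of the vectors $v-v^s$ equals $APv$, for every $\gamma$. So (18) yields

$$(h_f(u),Pu)\ge\kappa\|Pu\|^2.$$

Since $\|(A-E)v\|\le\|Pv\|$, we also have

$$(h_f(u),u)\ge\kappa\|u\|^2-L\|u\|\|Pu\|.$$

Hence (14) holds with $W=E+wP$ for large $w$, and Lemma 1 applies.

The negative assertions rest on two lemmas. In both, $Q$ consists only of blocks (7), so that $X=\mathbb C^k$. A linear function then has $h_f=0$. Call $f$ *regular* if it is infinitely differentiable and strongly convex, with bounded second and third derivatives.

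**Lemma 2.** *Suppose that $h_f(u)=0$ for some regular $f$ and some $u\ne0$. Then there is a counterexample as described in Theorem 3, for $Q$ and for every matrix having $Q$ as an orthogonal summand.*

Proof: Subtracting a linear function, assume $\nabla f(0)=0$. The orbit $\Gamma u$ is a compact smooth manifold, possibly finite. Let $d(v)$ be the distance of $v$ from it; this function is $\Gamma$-invariant. Choose $\eta<\|u\|/3$ so small that the nearest point $\pi(v)$ of the orbit depends smoothly on $v$ when $d(v)<3\eta$. Let $\chi$ be smooth, equal to 1 on $[0,\eta]$ and to 0 on $[2\eta,\infty)$. For $0<\delta<\eta/2$ put

$$g_\delta=\chi(d)\sqrt{\delta^2+d^2}.$$

The Hessian of $g_\delta$ is bounded below uniformly in $\delta$. For $d\ge\eta$ this is clear. For $d\le\eta$, the function $g_\delta$ is a convex 1-Lipschitz function of the fixed smooth map $v-\pi(v)$. So there is $\epsilon>0$, independent of $\delta$, for which $\tilde f=f+\epsilon g_\delta$ is regular. It has its minimum at 0.

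Since $g_\delta$ is invariant and $\int\gamma^{-1}A\gamma\,d\gamma=E$, we have $h_{\tilde f}=h_f+\epsilon\nabla g_\delta$. The field $h_f$ commutes with $\Gamma$, so it vanishes on the whole orbit, and $\|h_f\|\le2Ld$. On the shell $\delta\le d\le2\delta$, therefore,

$$(\nabla d,h_{\tilde f})\ge\epsilon/\sqrt2-4L\delta.$$

Fix $\delta$, and then $r$, so that $(\nabla d,h^{(r)}_{\tilde f})\ge\epsilon/4$ on the shell.

Run the procedure with the shape $\tilde f$, with $Q_n=Q$, $\omega_n=0$ and normal errors. Let $\Phi=\varphi(d)$, where $\varphi$ is smooth and nondecreasing, equal to 0 on $[0,\delta]$ and to 1 on $[2\delta,\infty)$. Write $\Phi_n=\Phi(v^{(n)})$. By (9),

$$R^{-r}v^{(n+r)}=v^{(n)}-ra_nh_{\tilde f}^{(r)}(v^{(n)})+\text{remainders satisfying (10)}.$$

If $\Phi_n<1$, then $v^{(n)}$ lies in a fixed bounded set. The invariance of $\Phi$ and Taylor's formula give, for large $n$,

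$$\mathsf E(\Phi_{n+r}\mid\mathfrak F_n)\le\Phi_n-\varphi'(d(v^{(n)}))\big(\tfrac14r\epsilon a_n-o(a_n)\big)+Cb_n\le\Phi_n+Cb_n.$$

If $\Phi_n=1$, the resulting inequality is trivial. Hence, for a large fixed $n$,

$$\mathsf E(\Phi_{n+jr}\mid\mathfrak F_n)\le\Phi_n+\tfrac12\qquad\text{for all } j.$$

The event $\Phi_n=0$ has positive probability, because $\varepsilon_{n-1}$ is a nondegenerate normal vector independent of the past. Since $\Phi=1$ near the origin, Fatou's lemma shows that on this event the conditional probability of convergence is at most $\frac12$.

If $Q$ is a summand of a larger matrix, add half the squared norm of the other variables to the shape. In (8) we have $\|\rho_n\|\le Ca_nc_n$. So the component of $z_n$ belonging to $Q$ satisfies (8)–(10) by itself, and the proof is unchanged.

**Lemma 3.** *Let $\Gamma$ be finite and $u\ne0$. Let $g$ be a quadratic form, not necessarily convex, such that $h_g(u)=0$ and $g(y-x)>0$ for all distinct $x,y\in\Gamma u$. Then the hypothesis of Lemma 2 holds.*

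Proof: We use the standard convex interpolation. Choose $\kappa>0$ with $g(y-x)>\frac\kappa2\|y-x\|^2$ for all these pairs, and put

$$f_0(v)=\max_{x\in\Gamma u}\Big\{g(x)+(\nabla g(x),v-x)+\frac\kappa2\|v-x\|^2\Big\}.$$

This is $\frac\kappa2\|v\|^2$ plus a convex Lipschitz function. Since $g(y)-g(x)-(\nabla g(x),y-x)=g(y-x)$, near each point $y\in\Gamma u$ the maximum is attained by the term $x=y$. Convolve $f_0$ with an even smooth density of small support. The result $f$ is regular, and $\nabla f=\nabla g$ on $\Gamma u$. Hence $h_f(u)=0$.

Proof of Theorem 3: *Sufficiency.* We verify (17). In (a), $\operatorname{conv}\Gamma$ is the unit disc or a regular $m$-gon with inradius $\cos(\pi/m)$.

In (b), the functions $1,s_j,\bar s_j$ are distinct characters of $\Gamma$, and so they are orthonormal. If $|\beta_j|\le\mu_j$, then $1+2\operatorname{Re}\sum_j\beta_j\bar s_j$ is a probability density on $\Gamma$ with barycentre $\beta$.

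In (c), $\Gamma$ is the whole torus by Kronecker's theorem.

*Necessity.* By Lemma 2 we may omit $S$ and $U$. Suppose that the $\theta_j$ are distinct, and that a quadratic form $g$ restricts to $\frac12(\alpha_j|v_j|^2-\operatorname{Re}v_j^2)$ on the $j$-th plane. The mixed terms vanish in (13), and

$$A(\alpha_jv_j-\bar v_j)=(\alpha_j-\mu_j)v_j+(\alpha_j\mu_j-1)\bar v_j.$$

Hence

$$h_g(u)_j=(\alpha_j-\mu_j)u_j. \tag{19}$$

(a) Let $\mu=\mu_1>\cos(\pi/m)$. Take $g(v)=\frac12(\mu|v|^2-\operatorname{Re}v^2)$, so that $h_g=0$ by (19). Choose $u$ with $u^2=-e^{\mathrm i\pi/m}$. A chord $w=(\gamma-\gamma')u$ of the orbit satisfies $w^2=-|w|^2u^2\gamma\gamma'$. Since $\gamma\gamma'$ is an $m$-th root of unity,

$$g(w)=\tfrac12|w|^2\big(\mu+\operatorname{Re}(u^2\gamma\gamma')\big)\ge\tfrac12|w|^2\big(\mu-\cos(\pi/m)\big)>0.$$

Lemmas 3 and 2 apply.

(b) Let $\sum\mu_j>\frac12$, with the blocks numbered so that $\mu_1>0$. Put $m=2k+1$, $\lambda=e^{2\pi\mathrm i/m}$, $\lambda_j=\lambda^j$ and $u=(1,\dots,1)$. The orbit consists of the points $o_x=(\lambda^{jx})_j$, $x\in\mathbb Z_m$. The linear forms

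$$l_x(v)=\frac2m\operatorname{Re}\sum_j\lambda^{-jx}v_j$$

satisfy $l_x(o_y)=\delta_{xy}-1/m$. For $x\ne0$, the quadratic form $-l_xl_{-x}$ therefore equals 1 on the chord joining $o_x$ and $o_{-x}$, and 0 on all other chords. Its restriction to the $j$-th plane is

$$-\frac2{m^2}\big(\cos(4\pi jx/m)\,|v_j|^2+\operatorname{Re}v_j^2\big).$$

Put

$$\nu_j=\frac{\mu_j}{2\sum_i\mu_i},\qquad t_x=\frac2m\sum_j\nu_j\big(1-\cos(4\pi jx/m)\big).$$

Then $t_x\ge0$ and $t_0=0$. By orthogonality of the cosines, $\sum_xt_x=1$ and $\sum_xt_x\cos(4\pi jx/m)=-\nu_j$. The form

$$g=-\frac{m^2}4\sum_xt_x\,l_xl_{-x}+\frac12\sum_j(\mu_j-\nu_j)|v_j|^2$$

thus has $\alpha_j=\mu_j$, and $h_g=0$ by (19). It is positive on every chord, because $\mu_j\ge\nu_j$, $\mu_1>\nu_1$, and the points $o_x$ have distinct first coordinates. Lemmas 3 and 2 apply.

(c) Let $\prod\lambda_j^{n_j}=1$ with integers $n_j$, not all zero. By Lemma 2 we may omit the blocks with $n_j=0$. Write $v_j=\xi_j+\mathrm i\eta_j$, and on the torus $|v_1|=\dots=|v_k|=1$ put $\xi_j=\sin t_j$, $\eta_j=\cos t_j$. Products of Chebyshev polynomials give polynomials $p_j(\eta)$ such that, on the torus,

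$$\xi_jp_j(\eta)=\sin(n_jt_j)\prod_{i\ne j}\cos(n_it_i).$$

This trigonometric polynomial contains the monomial $\prod v_i^{n_i}$, which is invariant under $\Gamma$. Averaging over $\Gamma$ keeps the invariant monomials and deletes the others, so the average is not identically zero. We can therefore fix $u$ on the torus such that, with $v=\gamma u$,

$$I_j=\int\xi_jp_j(\eta)\,d\gamma\ne0\qquad(j=1,\dots,k).$$

Put also $J_j=\int\eta_jp_j(\eta)\,d\gamma$. For $\alpha,\beta\in\mathbb R^k$ consider

$$f(v)=\frac12\|\xi\|^2+\frac K2\|\eta\|^2-\sum_j\tau(\xi_j)\chi(\eta)\big(\alpha_jp_j(\eta)+\beta_j\eta_j\big).$$

Here $\chi$ is a fixed smooth function with compact support, equal to 1 near $[-1,1]^k$. The smooth function $\tau$ is bounded together with its derivatives, and $\tau(x)=x$ for $|x|\le2$. By (11) and (13),

$$\bar u_j\,h_f(u)_j=\int\bar v_j\Big[(1+\mu_j)\frac{\partial f}{\partial\xi_j}+\mathrm i(1-\mu_j)\frac{\partial f}{\partial\eta_j}\Big]d\gamma. \tag{20}$$

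The right sides are affine in $(\alpha,\beta)$, with coefficients continuous in $\mu$. Over the orbit, $\xi_j^2$ and $\eta_j^2$ have mean $\frac12$, and $\xi_j\eta_j$ has mean 0. So at $\mu_1=\dots=\mu_k=1$ the right sides equal

$$1-2\alpha_jI_j+\mathrm i(2\alpha_jJ_j+\beta_j).$$

Setting these equal to zero gives a nonsingular real system. Its solution $(\alpha^0,\beta^0)$ does not depend on $\tau$ or $K$.

Choose $\tau$ with $\sup|\tau''|$ so small that the $\xi\xi$-block of the Hessian of $f$ is at least $\frac12E$, for all $(\alpha,\beta)$ within distance 1 of $(\alpha^0,\beta^0)$. The other blocks are bounded, apart from the term $KE$ in the $\eta\eta$-block. Hence we can fix $K$ so large that all these $f$ are regular.

If all $\mu_j<1$ are close enough to 1, the system $h_f(u)=0$ given by (20) has a solution within distance 1 of $(\alpha^0,\beta^0)$. Lemma 2 applies, and the theorem is proved.
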